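\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\def\Tr{{\mathrm{Tr}}\,}
\def\<{\langle}
\def\>{\rangle}
\def\supp{\mathrm{supp}\,}
\def\eps{\varepsilon}
\def\iF{{\cal F}}
\def\iE{{\cal E}}
\def\iK{{\cal K}}
\def\iM{{\cal M}}
\def\iX{{\cal X}}
\def\ot{\otimes}
\def\br{\bar\rho}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bE{\mathbb{E}}
\def\bfx{\mathbf{x}}
\def\Bin{\mathrm{Bin}}
\def\Poi{\mathrm{Poi}}
\def\proof{{\it Proof:}\,\,}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\ \vskip 1cm
\centerline{\LARGE {\bf A limit formula for the entropy}} \bigskip
\centerline{\LARGE {\bf of symmetrized product states}}
\bigskip\bigskip

\begin{quote}
{\bf Abstract:} When a product of $n$ density matrices is averaged over all
orders of the factors, its entropy is at most $n$ times the entropy of the
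mean factor. We find the limit of the difference in fixed dimension, assuming
that the empirical distribution of the factors tends to an ensemble which has
an invertible mean and does not split into orthogonal parts. The limit is an
integral of log-determinants over a family of monotone metrics. For products of
two non-orthogonal density matrices all proportions are treated, without any
further condition on the supports. For classical-quantum channels with finite
input alphabet, also with infinite dimensional output, we obtain the Holevo
quantity of a type class up to $o(1)$ when the types tend to a strictly
positive distribution.
\end{quote}
\bigskip

\section{Introduction}

The state of $n$ independently prepared systems whose order has been forgotten is
$$
R(\rho_1,\dots,\rho_n):=\frac1{n!}\sum_{\pi}
\rho_{\pi(1)}\ot\rho_{\pi(2)}\ot\dots\ot\rho_{\pi(n)},
$$
where $\pi$ runs over all permutations. Csisz\'ar, Hiai and Petz \cite{CHP}
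studied this state when all factors but one are equal. Confirming a conjecture
of Di\'osi, Feldmann and Kosloff \cite{DFK}, they showed for density matrices that
\begin{equation}\label{E:DFK}
S(R(\sigma,\rho,\dots,\rho))-(n-1)S(\rho)-S(\sigma)\to S(\sigma\|\rho).
\end{equation}
Here $S(\cdot)$ is the von Neumann entropy and $S(\cdot\|\cdot)$ is the Umegaki
relative entropy, see \cite{OP}.

Every one-site marginal of $R=R(\rho_1,\dots,\rho_n)$ is the mean
$\br=\frac1n\sum_i\rho_i$, hence
\begin{equation}\label{E:def}
nS(\br)-S(R)=S(R\|\br^{\ot n})\ge0 .
\end{equation}
We call this number the {\it deficit}. When $\supp\sigma\le\supp\rho$, relation
(\ref{E:DFK}) says exactly that the deficit tends to $0$, see (\ref{E:m}) below.
We ask what the limit is when the factors are arbitrary, for instance when half
of them are $\sigma$ and half are $\rho$.

Suppose that the density matrix $\rho_x$ occurs with limiting frequency $P(x)>0$,
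for $x$ in a finite set, and that these matrices cannot be divided into two
mutually orthogonal groups. Let $\br=\sum_xP(x)\rho_x$ and put
$J_tA:=t\br A+(1-t)A\br$ for matrices $A$ on the support of $\br$. We prove that
the deficit tends to
\begin{equation}\label{E:main}
-\frac12\int_0^1\Big(\log\det(I-K_t)+\Tr K_t\Big)\,dt ,
\end{equation}
where
$$
K_t(x,y):=\sqrt{P(x)P(y)}\;\Tr(\rho_x-\br)J_t^{-1}(\rho_y-\br).
$$
The inner products given by $J_t^{-1}$ are those from which the monotone metrics
of \cite{Pe} are built. The integrand is constant in $t$ when the matrices commute.

Previous extensions of (\ref{E:DFK}) concern a single perturbation in a random
position: see \cite{BF} for non-uniform weights and the convex split lemma of
\cite{ADJ} for a rate. For probability distributions the general deficit has
been studied. Tang and Polyanskiy \cite{TP} proved that it is bounded for
finitely many strictly positive distributions on a finite set. Han and
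Niles-Weed \cite{HN} and Liang and Han \cite{LH} gave determinant bounds for the
corresponding $\chi^2$-divergence. That divergence is expressed by a permanent,
whose asymptotics is treated in \cite{Mc,OS}. These works rely on the likelihood
ratio, and we know of no earlier evaluation of the limit for non-commuting
factors in positive proportions. The Belavkin--Staszewski bound used in
\cite{CHP} cannot give it, since that bound may diverge while the deficit
converges (see Section 3).

Section 2 proves (\ref{E:main}) in a form which allows all factors to be
different. In Section 3 two density matrices are mixed in any proportion. If the
rare one is not supported by the frequent one, then a Poisson term appears, and
we get the expansion of (\ref{E:DFK}) up to $o(1)$ when its limit is infinite.
Section 4 restates the result for classical-quantum channels, where orthogonal
groups and infinite dimensional outputs are allowed. We do not obtain rates of
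convergence.

\section{An analytic proof of the limit formula}

An {\it ensemble} is a Borel probability measure $\mu$ on the density operators
of a Hilbert space $\iK$. The theorem of this section is about $\iK=\bC^d$. For
later use, the definitions and Lemmas \ref{L:gap}--\ref{L:cont} also admit a
separable $\iK$, and then $\mu$ is required to have finite support. We call $\mu$
{\it connected} if its support is not a union of two non-empty sets such that
$\sigma\sigma'=0$ for all $\sigma$ in the first and $\sigma'$ in the second.

Assume that the mean $\br=\int\sigma\,d\mu(\sigma)$ has trivial kernel. Its
eigenvalues are denoted by $r_j$, and matrix entries refer to its eigenbasis. The
operator $J_t$ acts on the Hilbert--Schmidt space, with $\<X,Y\>=\Tr X^*Y$, by
multiplying the $jk$ entry by $tr_j+(1-t)r_k$. Let $K_t$ be the positive finite
rank operator on $L^2(\mu)$ with kernel $\<\sigma-\br,J_t^{-1}(\sigma'-\br)\>$.
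In other words,
$$
K_t=U^*J_t^{-1}U,\qquad Uf:=\int f(\sigma)(\sigma-\br)\,d\mu(\sigma).
$$
For a finite family it has the same non-zero eigenvalues as the matrix in
(\ref{E:main}). Set
$$
\phi(x):=-\frac12\big(x+\log(1-x)\big),\qquad
\Phi(\mu):=\int_0^1\Tr\phi(K_t)\,dt .
$$

\begin{thm}\label{T:1}
Let $\rho_{n,1},\dots,\rho_{n,n}$ be $d\times d$ density matrices with mean
$\br_n$, and let $R_n:=R(\rho_{n,1},\dots,\rho_{n,n})$. Assume that the measures
$\frac1n\sum_i\delta_{\rho_{n,i}}$ converge weakly to a connected ensemble $\mu$
with invertible mean. Then $\Phi(\mu)$ is finite and
$$
nS(\br_n)-S(R_n)\to\Phi(\mu)\quad\mbox{as}\quad n\to\infty .
$$
\end{thm}

Here $n$ may run through any sequence tending to infinity. We prove the theorem
in six lemmas. The first three are estimates. The others show that the pair
$(R_n,\br_n^{\ot n})$ tends to a pair of Gaussian states, in a sense strong
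enough for the relative entropies to converge.

The estimates use the inner product
\begin{equation}\label{E:kms}
\<X,Y\>_{\br}:=\sum_{j,k}\frac{\overline{X_{jk}}Y_{jk}}{\sqrt{r_jr_k}}
=\int_0^1\<X,J_t^{-1}Y\>\frac{dt}{\pi\sqrt{t(1-t)}},
\end{equation}
whose norm is $\|X\|_{\br}=\|\br^{-1/4}X\br^{-1/4}\|_2$. The same notation is used
for other faithful states. Let $K$ be the operator on $L^2(\mu)$ with kernel
$\<\sigma-\br,\sigma'-\br\>_{\br}$.

\begin{lemma}\label{L:gap}
If $\mu$ is connected, then $\|K_t\|\le1-ct(1-t)$ for some $c>0$. In particular,
$\Phi(\mu)<\infty$ and $\|K\|<1$.
\end{lemma}

\proof
Let $\int f\,d\mu=0$. Expanding the squares gives
\begin{align*}
&\int\Big(t\|\sigma^{1/2}(A-f(\sigma))\|_2^2
+(1-t)\|(A-f(\sigma))\sigma^{1/2}\|_2^2\Big)d\mu(\sigma)\\
&\qquad=\<A,J_tA\>-2\,\mathrm{Re}\,\<Uf,A\>+\|f\|^2 .
\end{align*}
The infimum over matrices $A$ with finitely many non-zero entries is
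$\<f,(I-K_t)f\>$. (This also shows that the series defining $K_t$ converge.)
On the other hand,
$$
|f(\sigma)-f(\sigma')|\,\|\sigma^{1/2}\sigma'^{1/2}\|_2\le
\|\sigma^{1/2}(A-f(\sigma))\|_2+\|(A-f(\sigma'))\sigma'^{1/2}\|_2 .
$$
Since $t(1-t)(a+b)^2\le ta^2+(1-t)b^2$, we obtain
$$
\<f,(I-K_t)f\>\ge t(1-t)\iint|f(\sigma)-f(\sigma')|^2\,\Tr\sigma\sigma'\,
d\mu(\sigma)\,d\mu(\sigma').
$$
The ranges of all $K_t$ lie in one finite dimensional space of continuous
functions of mean $0$ on the support of $\mu$. If the double integral vanishes
for such a function, then $f(\sigma)=f(\sigma')$ whenever $\sigma\sigma'\ne0$, so
$f=0$ by connectedness. Hence the double integral is at least $c\|f\|^2$ on this
space, and the bound on $K_t$ follows. It makes $\Tr\phi(K_t)$ integrable, and it
gives $\|K\|<1$ by (\ref{E:kms}). \qed

\medskip
The next inequality and its proof by complex Gaussian variables are due to Han
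and Niles-Weed \cite{HN}. We state it for vectors.

\begin{lemma}\label{L:HN}
Let $\xi_1,\dots,\xi_n$ be vectors in a Hilbert space with sum $0$. Put
$$
G:=\frac1n\sum_i|\xi_i\>\<\xi_i|,\qquad
T_k:=\frac1{n!}\sum_\pi\xi_{\pi(1)}\ot\dots\ot\xi_{\pi(k)},\qquad T_0:=1 .
$$
If $x\ge0$ and $x\|G\|<1$, then
$$
\sum_{k=0}^nx^k\binom nk\|T_k\|^2\le\det(I-xG)^{-1}.
$$
\end{lemma}

\proof
By scaling we may take $x=1$. Adjoin a unit vector $e$ orthogonal to all $\xi_i$.
The left-hand side is the squared norm of the symmetrization of
$(e+\xi_1)\ot\dots\ot(e+\xi_n)$. Let $z$ be a standard complex Gaussian vector in
the span of $e,\xi_1,\dots,\xi_n$. The projection onto symmetric tensors is
$\bE\,|z\>\<z|^{\ot n}/n!$. By the inequality of arithmetic and geometric means,
the squared norm satisfies
\begin{align*}
\frac1{n!}\,\bE\prod_i|\<z,e+\xi_i\>|^2
&\le\frac1{n!}\,\bE\big(|\<z,e\>|^2+\<z,Gz\>\big)^n\\
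&=\sum_{k=0}^n\frac{\bE\<z,Gz\>^k}{k!}\le\bE\exp\<z,Gz\>=\det(I-G)^{-1}.
\end{align*}
We used that $\<z,e\>$ is independent of $\<z,Gz\>$ and $\bE|\<z,e\>|^{2j}=j!$. \qed

\medskip
For a faithful state $\gamma$, a positive trace class operator $\omega$ and
$0<h\le1/2$, write
$$
S_h(\omega\|\gamma):=\frac1h\big(1-\Tr\omega^{1-h}\gamma^h\big).
$$
Part (a) below is a variant of an estimate in \cite{TCR}.

\begin{lemma}\label{L:cont}
\begin{itemize}
\item[(a)] If $\omega$ is a state, then
$0\le S(\omega\|\gamma)-S_h(\omega\|\gamma)\le2h(1+\|\omega\|_\gamma)$.
\item[(b)] If $\omega,\omega'\ge0$, then
$$
h\,|S_h(\omega\|\gamma)-S_h(\omega'\|\gamma)|\le\|\omega-\omega'\|_1^{1-h}
\le\|\omega-\omega'\|_\gamma^{1-h}.
$$
\end{itemize}
\end{lemma}

\proof
Take spectral decompositions $\omega=\sum a_i|e_i\>\<e_i|$ and
$\gamma=\sum b_j|f_j\>\<f_j|$. Let $\nu$ be the probability measure with mass
$b_j|\<e_i,f_j\>|^2$ at $a_i/b_j$. Then
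$S-S_h$ is the integral with respect to $\nu$ of
$$
x\log x-\frac{x-x^{1-h}}h=\frac h2\,x^{1-\theta h}\log^2x,\qquad
0\le\theta=\theta(x,h)\le1 .
$$
This function lies between $0$ and $2h(1+x^{3/2})$. By the Schwarz inequality,
$$
\int x^{3/2}d\nu=\sum_ia_i^{3/2}\<e_i,\gamma^{-1/2}e_i\>
\le\Big(\sum_{i,k}a_ia_k|\<e_i,\gamma^{-1/2}e_k\>|^2\Big)^{1/2}=\|\omega\|_\gamma .
$$
(In infinite dimension use $(\gamma+\eps)^{-1/2}$ and let $\eps\to0$.) This proves (a).

The Birman--Koplienko--Solomyak inequality \cite{BKS,An} states that
\begin{equation}\label{E:BKS}
\Tr|\omega^\alpha-\omega'^\alpha|^{1/\alpha}\le\Tr|\omega-\omega'|
\qquad(0<\alpha<1)
\end{equation}
for positive trace class operators. With $\alpha=1-h$ and H\"older's inequality
it gives the first bound in (b). The second is H\"older's inequality
$\|\gamma^{1/4}X\gamma^{1/4}\|_1\le\|X\|_2$. \qed

\medskip
For the rest of the section we work under the hypotheses of Theorem \ref{T:1}.
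We take $n$ so large that $\br_n$ is invertible, and put $\gamma_n:=\br_n^{\ot n}$.

The limit system is the algebra of fluctuations \cite{GVV}. On the real space
$V:=\{A=A^*:\Tr\br A=0\}$ define real bilinear forms $v,s,w$ by
$$
\Tr\br AB=v(A,B)+is(A,B),
$$
$$
w(A,B):=v(A,B)-\int(\Tr\sigma A)(\Tr\sigma B)\,d\mu(\sigma).
$$
The kernel $V_0$ of $s$ consists of the elements commuting with $\br$. Let
$\ell=\dim V_0$, and let $b$ be the number of pairs $(j,k)$ with $r_j>r_k$.
We represent the relations $[F(A),F(B)]=2is(A,B)$, with $F$ linear, as follows.
A basis of $V_0$ is mapped to the coordinate functions on $\bR^\ell$. For $r_j>r_k$
the matrix unit $e_{jk}$ is mapped to $\sqrt{r_j-r_k}\,a_{jk}$, and $e_{kj}$ to its
adjoint, where the $a_{jk}$ are the annihilation operators of $b$ oscillators.
The unitaries $e^{iF(A)}$, $A\in V$, generate the von Neumann algebra
$$
\iM:=L^\infty(\bR^\ell)\ot B(L^2(\bR^b)),
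$$
which carries the trace $\tau=\int dx\ot\mathrm{Tr}$. Inequality (\ref{E:BKS})
can be integrated over $x$, so Lemma \ref{L:cont}(b) holds for $(\iM,\tau)$ too.

The forms $v+is$ and $w+is$ are positive semidefinite, the second being the
average of the covariances $\Tr\sigma AB-(\Tr\sigma A)(\Tr\sigma B)$. Moreover
$w(A,A)=\<A,(J_{1/2}-UU^*)A\>>0$ for $A\ne0$ by Lemma \ref{L:gap}. Thus there are
Gaussian densities $\gamma,\omega\in L^1(\iM,\tau)$ with
$$
\tau(\gamma e^{iF(A)})=e^{-v(A,A)/2},\qquad
\tau(\omega e^{iF(A)})=e^{-w(A,A)/2}.
$$
Explicitly, $\gamma$ is the product of a normal density on $\bR^\ell$ and of the
thermal states proportional to $(r_k/r_j)^{a_{jk}^*a_{jk}}$. It is therefore
faithful, and
\begin{equation}\label{E:mod}
\gamma^{iu}e^{iF(A)}\gamma^{-iu}=e^{iF(\br^{iu}A\br^{-iu})}\qquad(u\in\bR).
\end{equation}
The next lemma is a rewriting of the known entropy formula for Gaussian states
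\cite{HSH}.

\begin{lemma}\label{L:gauss}
$S(\omega\|\gamma)=\Phi(\mu)$.
\end{lemma}

\proof
Let $g$ be $v$ or $w$, and put $g_t:=g+i(1-2t)s$. We regard forms as matrices in a
basis $(A_j)$ of $V$ made of the fixed basis of $V_0$ and of $b$ canonical pairs,
with $s=1/2$ on each pair. A change of these pairs is a symplectic map followed
by the addition of elements of $V_0$. It has determinant $1$, and it is
implemented by a unitary of $\iM$ (a metaplectic operator and an $x$-dependent
displacement).

By Williamson's theorem, applied in the $g$-orthogonal complement of $V_0$, we
can choose the pairs so that $g$ is block diagonal, with a block $\nu I$,
$\nu\ge1/2$, for each pair. The state with covariance $g$ is then the product
of a normal density and of thermal states. The thermal state has entropy
$$
(\nu+\tfrac12)\log(\nu+\tfrac12)-(\nu-\tfrac12)\log(\nu-\tfrac12)
=1+\frac12\int_0^1\log\big(\nu^2-(t-\tfrac12)^2\big)dt ,
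$$
and $\nu^2-(t-\frac12)^2$ is the determinant of its block in $g_t$. So the entropy
of the whole state with respect to $\tau$ is
$$
b+\frac\ell2\log(2\pi e)+\frac12\int_0^1\log\det g_t\,dt .
$$
For $g=v$ we have $\nu>1/2$. The inverse of the block has integral
$\log\frac{\nu+1/2}{\nu-1/2}\,I$ over $t$, and this coefficient is the inverse
temperature. Hence
$$
-\log\gamma=\mathrm{const}+\frac12\sum_{j,k}H_{jk}F(A_j)F(A_k),\qquad
H:=\int_0^1v_t^{-1}dt .
$$
It follows that
$$
S(\omega\|\gamma)=S(\gamma)-S(\omega)-\frac12\Tr H(v-w)
=\int_0^1\Tr\phi\big(v_t^{-1}(v-w)\big)\,dt .
$$
Now $v_t$ and $v-w$ are the matrices of the forms $\<A,J_tB\>$ and $\<A,UU^*B\>$.
The operator $J_t^{-1}UU^*$ takes its values in $V+iV$, because $J_t^{-1}\br=I$ and
$\Tr Uf=0$. So $v_t^{-1}(v-w)$ is the matrix of its restriction to $V+iV$, and has
the same non-zero eigenvalues as $K_t=U^*J_t^{-1}U$. \qed

\medskip
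Let $F_n(A)$ be $n^{-1/2}$ times the sum of the $n$ one-site copies of
$A-(\Tr\br_nA)I$. A {\it polynomial} is a formal finite linear combination of words
$e^{iF(A_1)}\cdots e^{iF(A_k)}$, $A_j\in V$. We write $Y$ for its value in $\iM$, and
$Y_n$ for the matrix obtained when $F$ is replaced by $F_n$. Then
\begin{equation}\label{E:clt}
\Tr\gamma_nY_n\to\tau(\gamma Y),\qquad\Tr R_nY_n\to\tau(\omega Y).
\end{equation}
Indeed, for a word we have $Y_n=u_n^{\ot n}$ with a unitary matrix
\begin{equation}\label{E:word}
u_n=I+\frac{i}{\sqrt n}B_n-\frac1{2n}\Big(B^2+\sum_{j<l}[A_j,A_l]\Big)+o(1/n),
\end{equation}
where $\Tr\br_nB_n=0$ and $B_n\to B:=\sum_jA_j$. Taking logarithms, we find
$$
\Tr R_nY_n=\prod_{i=1}^n\Tr\rho_{n,i}u_n\to
\exp\Big(-\frac12w(B,B)-i\sum_{j<l}s(A_j,A_l)\Big)=\tau(\omega Y),
$$
and the same computation applies to $\gamma_n$. It remains valid if the $A_j$ in
$Y_n$ are replaced by self-adjoint matrices tending to $A_j$.

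We call a polynomial {\it strictly positive} if it has the form
$\eps+\sum_jZ_j^*Z_j$, with $\eps>0$ and finitely many polynomials $Z_j$.
Approximations $\gamma^{1/2}Y\gamma^{1/2}$ of this kind were used by Beigi and Mehrabi
\cite{BM} to construct qubit states whose relative entropy approaches that of a
given bosonic state. Lemma \ref{L:poly} is the version of that step needed here.
Our states $R_n$ are prescribed, and Lemma \ref{L:approx} shows that they can be
approximated in this way.

\begin{lemma}\label{L:poly}
\begin{itemize}
\item[(a)] $\|\gamma_n^{1/4}Y_n\gamma_n^{1/4}\|_2\to\|\gamma^{1/4}Y\gamma^{1/4}\|_2$
for every polynomial $Y$.
\item[(b)] $S_h(\gamma_n^{1/2}Y_n\gamma_n^{1/2}\|\gamma_n)\to
S_h(\gamma^{1/2}Y\gamma^{1/2}\|\gamma)$ if $Y$ is strictly positive.
\end{itemize}
\end{lemma}

\proof
Let $\iM$ act on $L^2(\iM,\tau)$ from the left. Put $\Omega=\gamma^{1/2}$ and let
$\Delta\xi=\gamma\xi\gamma^{-1}$ be the modular operator. Define $\Omega_n,\Delta_n$ in
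the same way from $\gamma_n$. Say that vectors $\xi_n$ converge to $\xi$ if
$\|\xi_n-Y_n\Omega_n\|_2\to\|\xi-Y\Omega\|_2$ for all polynomials $Y$. By (\ref{E:clt}),
$Y_n\Omega_n$ converges to $Y\Omega$. Since the vectors $Y\Omega$ are dense, this
convergence respects linear combinations and inner products.

Say that uniformly bounded operators $T_n$ converge to $T$ if $T_n\xi_n$ converges to
$T\xi$ whenever $\xi_n$ converges to $\xi$. This property passes to products, and
by density it is enough to test it on the vectors $Y_n\Omega_n$. Thus $Y_n$ converges
to $Y$. Also $\Delta_n^{iu}$ converges to $\Delta^{iu}$, by (\ref{E:mod}) and
(\ref{E:clt}), since $\br_n^{iu}A\br_n^{-iu}\to\br^{iu}A\br^{-iu}$.

Let $\xi_n$ converge to $\xi$. By L\'evy's theorem, the spectral measure of
$\log\Delta_n$ in $\xi_n$ tends weakly to that of $\log\Delta$ in $\xi$. Given a bounded
continuous $f$ on $(0,\infty)$ and $\eps>0$, choose a finite sum
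$g(x)=\sum_jc_jx^{iu_j}$ with $\|(f-g)(\Delta)\xi\|_2<\eps$. Then also
$\|(f-g)(\Delta_n)\xi_n\|_2<\eps$ for large $n$. Hence $f(\Delta_n)$ converges to $f(\Delta)$.

The square of the left-hand side of (a) is the integral of $x^{1/2}$ for the
spectral measure of $\Delta_n$ in $Y_n\Omega_n$. These measures converge weakly, and
their first moments $\|\gamma_n^{1/2}Y_n\|_2^2$ are bounded. This proves (a).

For (b), choose $M$ with $\eps\le Y\le M$ and $\eps\le Y_n\le M$ for all $n$. The
relative modular operator $\Delta'$ of $\omega':=\gamma^{1/2}Y\gamma^{1/2}$ and $\gamma$
has the quadratic form
$$
\xi\mapsto\lim_{\delta\to0}\|\omega'^{1/2}\xi(\gamma+\delta)^{-1/2}\|_2^2
=\|Y^{1/2}\Delta^{1/2}\xi\|_2^2,
$$
whose domain is that of $\Delta^{1/2}$. For $y>0$ put $f(x):=(Mx/(Mx+y))^{1/2}$ and
$T:=f(\Delta)(I-Y/M)f(\Delta)$. Then $\|T\|\le1-\eps/M$ and, as forms,
$$
\Delta'+y=(M\Delta+y)^{1/2}(I-T)(M\Delta+y)^{1/2}.
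$$
Since $\Delta\Omega=\Omega$, we get
$$
\<\Omega,(\Delta'+y)^{-1}\Omega\>=\frac1{M+y}\sum_{k=0}^\infty\<\Omega,T^k\Omega\> .
$$
The same holds for each $n$. The series converge uniformly in $n$ and each term has
the right limit, so these resolvent expectations converge. Finally,
$$
\tau(\omega'^{1-h}\gamma^h)=\frac{\sin\pi h}{\pi}\int_0^\infty
\big(1-y\<\Omega,(\Delta'+y)^{-1}\Omega\>\big)\,y^{-h}dy ,
$$
and likewise for each $n$. The expression in parentheses lies between $0$ and
$\min(1,M/y)$, so (b) follows by dominated convergence. \qed

\begin{lemma}\label{L:approx}
The norms $\|R_n\|_{\gamma_n}$ are bounded. For every $\eps>0$ there is a strictly
positive polynomial $Y$ such that
$$
\|\omega-\gamma^{1/2}Y\gamma^{1/2}\|_1<\eps,\qquad
\limsup_{n\to\infty}\|R_n-\gamma_n^{1/2}Y_n\gamma_n^{1/2}\|_1<\eps .
$$
\end{lemma}

\proof
We place all $n$ in one Hilbert space by means of the Hoeffding decomposition
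(see \cite{GB} for its quantum version). The matrices $e_n:=\br_n^{1/2}$ and
$e:=\br^{1/2}$ are unit vectors of the Hilbert--Schmidt space $M_d$. A symmetric
tensor in $M_d^{\ot n}$ is uniquely a sum, over the subsets of $\{1,\dots,n\}$, of
orthogonal terms of the following form: a symmetric tensor
$T_k\in(e_n^\perp)^{\ot k}$ on the $k$ sites of the subset, and $e_n$ on every other
site. Sending it to $\bigoplus_k\binom nk^{1/2}T_k$ defines an isometry $\Gamma_n$
into the symmetric Fock space $\iF(M_d)$.

The tensor $\psi_n:=\gamma_n^{-1/4}R_n\gamma_n^{-1/4}$ is the symmetrization of
$\bigotimes_i(e_n+\xi_{n,i})$, where
$$
\xi_{n,i}:=\br_n^{-1/4}(\rho_{n,i}-\br_n)\br_n^{-1/4}\in e_n^\perp .
$$
These vectors have sum $0$, and the operators $\frac1n\sum_i|\xi_{n,i}\>\<\xi_{n,i}|$
tend to an operator of norm $\|K\|<1$. So Lemma \ref{L:HN} applies for large $n$ with
a fixed $x>1$. The $k$th component of $\Gamma_n\psi_n$ therefore has squared norm at
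most $Cx^{-k}$, with $C$ independent of $n$ and $k$. This bounds
$\|R_n\|_{\gamma_n}=\|\psi_n\|_2$. Each level of the Fock space is finite dimensional,
so the sequence $\Gamma_n\psi_n$ is relatively compact. Its limit points belong to
$\iF(e^\perp)$.

Put $\hat Y_n:=\gamma_n^{1/4}Y_n\gamma_n^{1/4}$ and $\hat Y:=\gamma^{1/4}Y\gamma^{1/4}$.
For a word, (\ref{E:word}) gives $\hat Y_n=(a_ne_n+y_n)^{\ot n}$ with $y_n\perp e_n$ and
$$
|a_n|\le1,\quad a_n\to1,\quad a_n^n\to\tau(\gamma Y)\ne0,\quad
\sqrt n\,y_n\to y:=i\br^{1/4}B\br^{1/4}.
$$
Hence $\Gamma_n\hat Y_n$ tends in norm to $\tau(\gamma Y)\bigoplus_ky^{\ot k}/\sqrt{k!}$.
By Lemma \ref{L:poly}(a), the rule $\Gamma\hat Y:=\lim_n\Gamma_n\hat Y_n$ defines a linear
isometry. The $\hat Y$ are dense in $L^2(\iM,\tau)$, because $\gamma$ is faithful and
the polynomials are weak$^*$ dense in $\iM$. The vectors $y$ fill a real subspace
whose complex span is $e^\perp$, so their exponential vectors are total in
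$\iF(e^\perp)$. Thus $\Gamma$ extends to a unitary from $L^2(\iM,\tau)$ onto $\iF(e^\perp)$.

Let $\Gamma\psi$ be a limit point of $\Gamma_n\psi_n$. Since
$\<\psi_n,\hat Y_n\>=\Tr R_nY_n$, relation (\ref{E:clt}) gives
$\<\psi,\hat Y\>=\tau(\omega Y)$ for all $Y$, that is,
$\gamma^{1/4}\psi^*\gamma^{1/4}=\omega$. This determines $\psi$ and shows that
$\psi\ge0$. Consequently $\Gamma_n\psi_n\to\Gamma\psi$, and
\begin{equation}\label{E:L2}
\|\psi_n-\hat Y_n\|_2\to\|\psi-\hat Y\|_2\qquad\mbox{for every polynomial }Y.
\end{equation}

We claim that $\psi$ lies in the closed convex cone generated by the elements
$\gamma^{1/4}Z^*Z\gamma^{1/4}$, where $Z$ is a polynomial. Otherwise some self-adjoint
$\xi\in L^2(\iM,\tau)$ satisfies $\tau(\xi\psi)<0$ and
$\tau(\gamma^{1/4}\xi\gamma^{1/4}Z^*Z)\ge0$ for all $Z$. Kaplansky's density theorem
then gives $\gamma^{1/4}\xi\gamma^{1/4}\ge0$, hence $\xi\ge0$, a contradiction. So
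$\|\psi-\hat Y\|_2<\eps$ for a strictly positive $Y$. The two estimates follow from
(\ref{E:L2}) and H\"older's inequality. \qed

\medskip
{\it Proof of Theorem \ref{T:1}}:
Fix $h$ and take $Y$ from Lemma \ref{L:approx}. Lemmas \ref{L:cont}(b) and
\ref{L:poly}(b) give
$$
\limsup_{n\to\infty}|S_h(R_n\|\gamma_n)-S_h(\omega\|\gamma)|\le2\eps^{1-h}/h .
$$
As $\eps$ is arbitrary, $S_h(R_n\|\gamma_n)\to S_h(\omega\|\gamma)$. By Lemmas
\ref{L:cont}(a) and \ref{L:approx}, $S(R_n\|\gamma_n)-S_h(R_n\|\gamma_n)=O(h)$ uniformly
in $n$. When $h$ decreases to $0$, the function $(x-x^{1-h})/h$ increases to $x\log x$.
Monotone convergence for the spectral measure of the relative modular operator
gives $S_h(\omega\|\gamma)\to S(\omega\|\gamma)$. Hence
$S(R_n\|\gamma_n)\to S(\omega\|\gamma)$, and the theorem follows from (\ref{E:def}) and
Lemma \ref{L:gauss}. \qed

\section{Two states in any proportion}

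Let $\rho$ and $\sigma$ be density matrices. For $0<m<n$ let $R_n^{(m)}$ be the
symmetrization of $\sigma^{\ot m}\ot\rho^{\ot(n-m)}$, and put
$$
\rho_p:=p\sigma+(1-p)\rho,\qquad D_n^{(m)}:=nS(\rho_{m/n})-S(R_n^{(m)}).
$$
If $\rho\sigma=0$, then $S(R_n^{(m)})=\log\binom nm+mS(\sigma)+(n-m)S(\rho)$, so we
exclude this case. We restrict all matrices to the support of $\rho+\sigma$. Let $Q$
be the projection onto the kernel of $\rho$, and let $\lambda:=\Tr\sigma Q<1$.
The binomial and Poisson distributions are denoted by $\Bin$ and $\Poi$.

\begin{thm}\label{T:2}
Let $\rho\sigma\ne0$ and $n\to\infty$.
\begin{itemize}
\item[(a)] If $m/n\to p\in(0,1)$, then $D_n^{(m)}\to\int_0^1\phi(\kappa_t)\,dt$, where
$$
\kappa_t:=p(1-p)\sum_{j,k}\frac{|(\sigma-\rho)_{jk}|^2}{tr_j+(1-t)r_k}
$$
in an eigenbasis of $\rho_p$ with eigenvalues $r_j$.
\item[(b)] If $m\to\infty$ and $m/n\to0$, then $D_n^{(m)}\to\phi(\lambda)$.
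\item[(c)] If $m$ is fixed, then $D_n^{(m)}\to S(\Bin(m,\lambda)\|\Poi(m\lambda))$.
\end{itemize}
\end{thm}

After passing to a subsequence and possibly exchanging $\rho$ and $\sigma$, every
sequence $m=m(n)$ falls under one of these cases. Parts (b) and (c) show that
invertibility of the mean cannot be dropped in Theorem \ref{T:1}. They will follow
from a comparison that is uniform in $n$ and in the dimension.

\begin{lemma}\label{L:stab}
Let $(x_1,\dots,x_n)$ be a sequence in a finite set $\iX$ with empirical
distribution $P>0$. Let $(\rho_x)$ and $(\rho'_x)$ be families of states on a separable
Hilbert space with the same faithful mean $\br$ under $P$. Assume that their
operators $K,K'$ have norm at most $y$, where $0<y<1$, and that
$$
\sum_xP(x)\|\rho_x-\rho'_x\|_{\br}^2\le\delta^2 .
$$
Put $R:=R(\rho_{x_1},\dots,\rho_{x_n})$ and $R':=R(\rho'_{x_1},\dots,\rho'_{x_n})$. Then
$\|R\|^2_{\br^{\ot n}}$ and $\|R'\|^2_{\br^{\ot n}}$ are at most $(1-y)^{-|\iX|}$, and
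$$
|S(R\|\br^{\ot n})-S(R'\|\br^{\ot n})|\le C\big(h+\delta^{1-h}/h\big)
\qquad(0<h\le1/2),
$$
where $C$ depends only on $y$ and $|\iX|$.
\end{lemma}

\proof
Consider the functions $f_x:=\mathbf 1_{\{x\}}/P(x)-1$ in $L^2(P)$. We have
$\sum_xP(x)f_x=0$, and $\sum_xP(x)|f_x\>\<f_x|$ is the projection onto the functions
of mean $0$. Lemma \ref{L:HN}, applied to $f_{x_1},\dots,f_{x_n}$, gives
$$
\sum_kz^k\binom nk\|T_k\|^2\le(1-z)^{-|\iX|}\qquad(0\le z<1).
$$
Regard $U$ and $U'$ as maps from $L^2(P)$ to the space with inner product
(\ref{E:kms}). Then $\|U\|^2,\|U'\|^2\le y$ and $\|U-U'\|\le\delta$. Moreover
$Uf_x=\rho_x-\br$ is orthogonal to the unit vector $\br$. Hence the Hoeffding
components of $R$ are $U^{\ot k}T_k$, and those of $R'$ are $U'^{\ot k}T_k$. Taking $z=y$
gives the norm bound. Further,
$$
\|R-R'\|^2_{\br^{\ot n}}\le\delta^2\sum_kk^2y^{k-1}\binom nk\|T_k\|^2 ,
$$
and the sum is bounded by taking $z=(1+y)/2$. Now apply Lemma \ref{L:cont}. \qed

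\medskip
{\it Proof of Theorem \ref{T:2}}:
Part (a) is Theorem \ref{T:1}, since $K_t$ has rank at most one and trace $\kappa_t$.
If $\lambda=0$, then $\rho$ is invertible, and (b), (c) are Theorem \ref{T:1} for
$\mu=\delta_\rho$.

Let $\lambda>0$, $p:=m/n\to0$ and $\br:=\rho_p$. The matrix $Q\sigma Q$ is invertible on
the range of $Q$. Let $E$ be the spectral projection of $\br$ for the eigenvalues
which tend to $0$. Then $E=Q+O(p)$ and $E\rho E=(E-Q)\rho(E-Q)=O(p^2)$, so
\begin{equation}\label{E:small}
\br E=pQ\sigma Q+O(p^2),\qquad q:=\Tr\br E=p\lambda+O(p^2).
\end{equation}
In particular $\sqrt p\,\br^{-1/2}\to(Q\sigma Q)^{-1/2}$, the inverse being taken on the
range of $Q$. Define
$$
\chi_1:=\frac{\br E}q,\quad\chi_0:=\frac{\br(I-E)}{1-q},\quad\lambda':=\frac qp,\quad
\rho':=\chi_0,\quad\sigma':=\lambda'\chi_1+(1-\lambda')\chi_0 .
$$
For small $p$ the matrices $\rho',\sigma'$ are commuting states with
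$p\sigma'+(1-p)\rho'=\br$. Direct computation gives
\begin{align*}
p\|\sigma-\rho\|_{\br}^2&\to\Tr\big((\sigma-\rho)(Q\sigma Q)^{-1/2}\big)^2=\lambda,\\
p\|\sigma'-\rho'\|_{\br}^2&=\frac{\lambda'}{1-q}\to\lambda,\\
p\<\sigma-\rho,\sigma'-\rho'\>_{\br}&=\frac{\Tr(\sigma-\rho)E}{1-q}\to\lambda .
\end{align*}
Thus $\|K\|$ and $\|K'\|$ tend to $\lambda<1$, and in Lemma \ref{L:stab} we can take
$$
\delta^2=p(1-p)\|(\sigma-\rho)-(\sigma'-\rho')\|_{\br}^2\to0 .
$$
So the deficits of the two pairs differ by $o(1)$. The states $\chi_0,\chi_1$ are
orthogonal, and the number of factors $\chi_1$ is sufficient for the pair
$(R',\br^{\ot n})$. Therefore
$$
D_n^{(m)}=S(\Bin(m,\lambda')\|\Bin(n,q))+o(1),\qquad m\lambda'=nq .
$$

For fixed $m$, (c) follows from the Poisson limit theorem. If $m\to\infty$, the two
binomial distributions have the same mean, and their variances tend to infinity
with ratio tending to $1-\lambda$. By the local de Moivre--Laplace theorem, their
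likelihood ratio $L$ converges in law under $\Bin(n,q)$ to that of the normal
distributions $N(0,1-\lambda)$ and $N(0,1)$. Its second moment
$\|R'\|_{\br^{\ot n}}^2$ is bounded, so $L\log L$ is uniformly integrable. The limit is
$S(N(0,1-\lambda)\|N(0,1))=\phi(\lambda)$. \qed

\medskip
Theorem \ref{T:2} sharpens (\ref{E:DFK}) in two ways. If
$\supp\sigma\le\supp\rho$, then
\begin{equation}\label{E:m}
S(R_n^{(m)})-(n-m)S(\rho)-mS(\sigma)-mS(\sigma\|\rho)
=-nS(\rho_{m/n}\|\rho)-D_n^{(m)} .
\end{equation}
For $\sigma\ne\rho$ the quantity $S(\rho_p\|\rho)$ lies between two positive multiples of
$p^2$. Hence the left-hand side tends to $0$ if and only if $m^2/n\to0$.

If $\lambda>0$, the limit in (\ref{E:DFK}) is infinite, and we can say how it is
approached. Put $\eta(x):=-x\log x$ and let $\log\rho$ be $0$ on the kernel of $\rho$.
First order perturbation of the positive eigenvalues of $\rho$, together with
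(\ref{E:small}) for the others, gives
$$
S(\rho_p)=(1-p)S(\rho)+p\big(\lambda-\Tr\sigma\log\rho-\lambda\log p
+\Tr\eta(Q\sigma Q)\big)+o(p).
$$
The limit in (c) for $m=1$ is $\lambda-\eta(1-\lambda)$. Therefore
$$
S(R_n^{(1)})-(n-1)S(\rho)=\lambda\log n-\Tr\sigma\log\rho+\Tr\eta(Q\sigma Q)
+\eta(1-\lambda)+o(1).
$$

As an example of (a), let $\rho$ and $\sigma$ be distinct non-orthogonal pure states
and let $m=n/2$. If $a>b$ are the eigenvalues of $\rho_{1/2}$, then
$\kappa_t=ab/\big((ta+(1-t)b)(tb+(1-t)a)\big)$, and integration gives
$$
D_n^{(n/2)}\to\frac{a^2\log a-b^2\log b}{a-b}-\log(a-b).
$$
Here $\frac12\rho_{1/2}^{-1/2}\rho\rho_{1/2}^{-1/2}$ and
$\frac12\rho_{1/2}^{-1/2}\sigma\rho_{1/2}^{-1/2}$ are complementary projections. So the
Belavkin--Staszewski relative entropy of $R_n^{(n/2)}$ with respect to
$\rho_{1/2}^{\ot n}$ equals $n\log2-\log\binom n{n/2}$, which tends to infinity.

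\section{Interpretation as a Holevo quantity}

Let $W:x\mapsto\rho_x$ be a classical-quantum channel with finite input alphabet $\iX$
and separable output space $\iK$. An input distribution $P$ has the output state
$\rho_P:=\sum_xP(x)\rho_x$ and the Holevo quantity
$$
I(P,W):=\sum_xP(x)S(\rho_x\|\rho_P).
$$
In \cite{CHP} the left-hand side of (\ref{E:DFK}) was recognized as the Holevo
quantity of the binary words with one exceptional letter. Consider more generally
the set of all words in $\iX^n$ of a given type (empirical distribution) $P_n$, and
let $X_n$ be uniformly distributed on it. Its output state under $W^{\ot n}$ is a
symmetrized product $R_n$. Donald's identity
$\sum_xP(x)S(\rho_x\|\rho)=I(P,W)+S(\rho_P\|\rho)$, see \cite{OP}, applied to
$W^{\ot n}$ gives
\begin{equation}\label{E:Donald}
nI(P_n,W)-I(X_n,W^{\ot n})=S(R_n\|\rho_{P_n}^{\ot n}).
\end{equation}
Thus the deficit is the information lost by fixing the composition of the input.

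Join the letters $x$ and $y$ when $\rho_x\rho_y\ne0$, and let $\iX_1,\dots,\iX_r$ be the
components of this graph. For $P>0$ let $\mu_j$ be the ensemble giving weight
$P(x)/P(\iX_j)$ to $\rho_x$, $x\in\iX_j$, considered on the support of its mean.

\begin{thm}\label{T:3}
If the types $P_n$ tend to a strictly positive distribution $P$, then
$$
I(X_n,W^{\ot n})=nI(P_n,W)-\frac{r-1}2\log(2\pi n)
-\sum_{j=1}^r\Big(\frac12\log P(\iX_j)+\Phi(\mu_j)\Big)+o(1).
$$
\end{thm}

\proof
Let $n_j:=nP_n(\iX_j)$. The components have orthogonal output spaces, so $R_n$ and
$\rho_{P_n}^{\ot n}$ are block diagonal, with blocks indexed by $\{1,\dots,r\}^n$. The
state $R_n$ gives equal weight to the blocks in which each $j$ occurs $n_j$ times.
In such a block it is the product of the $r$ symmetrized states of the components.
Hence (\ref{E:Donald}) is the sum of their deficits and of
$$
-\log\Big(\frac{n!}{n_1!\cdots n_r!}\prod_j\Big(\frac{n_j}n\Big)^{n_j}\Big)
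=\frac{r-1}2\log(2\pi n)+\frac12\sum_j\log P(\iX_j)+o(1).
$$
It remains to treat $r=1$. We may assume that $\br:=\rho_P$ is faithful and, in view
of Theorem \ref{T:1}, that $\iK$ is infinite dimensional. Put $\br_n:=\rho_{P_n}$.

Take $a>0$ outside the spectrum of $\br$, and let $E$ be the spectral projection of
$\br$ for $(a,\infty)$. The channel
$$
\iE(X):=EXE+\frac{\Tr XE^\perp}{\Tr\br E^\perp}\,\br E^\perp
$$
fixes $\br$. It is an orthogonal projection for each inner product
$\<X,J_t^{-1}Y\>$ and for (\ref{E:kms}), and these projections increase to the identity
as $a$ decreases to $0$. Let $K_t^a$, $K^a$, $\Phi^a$ belong to the ensemble of the states
$\iE(\rho_x)$ with weights $P(x)$. Then $K_t^a$ and $K^a$ increase to $K_t$ and $K$, and
$\Phi^a\to\Phi(\mu_1)$ by monotone convergence. This ensemble is connected, since a
channel cannot make non-orthogonal states orthogonal.

Define $E_n$ and $\iE_n$ in the same way from $\br_n$. Then $E_n\to E$ in norm, so their
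ranges can be identified by unitaries tending to $I$. The states $\iE_n(\rho_x)$ are
transformed into the finite matrices $E_n\rho_xE_n\oplus\Tr\rho_xE_n^\perp$, and back,
by channels independent of $x$. These matrices converge, and the limit ensemble has
the operators $K_t^a$. So Theorem \ref{T:1} gives
$$
S(\iE_n^{\ot n}(R_n)\|\br_n^{\ot n})\to\Phi^a .
$$

We compare $\rho_x$ with $\iE_n(\rho_x)$ by Lemma \ref{L:stab}. Since
$(1-\eps_n)\br\le\br_n\le(1+\eps_n)\br$ with $\eps_n\to0$, the same inequalities hold
between the corresponding operators $J_t$. By (\ref{E:kms}) and polarization,
$\<\rho_x,\rho_y\>_{\br_n}\to\<\rho_x,\rho_y\>_{\br}$. Thus the matrix $K$ formed with $P_n$
tends to the one formed with $P$. By Lemma \ref{L:gap}, its norm is at most some $y<1$
for large $n$, with $y$ independent of $a$. The projection $\iE_n$ can only decrease this
matrix, and
$$
\sum_xP_n(x)\|\rho_x-\iE_n(\rho_x)\|_{\br_n}^2\to\Tr(K-K^a)=:\delta_a^2 .
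$$
Hence
$$
\limsup_{n\to\infty}|S(R_n\|\br_n^{\ot n})-\Phi^a|\le C(h+\delta_a^{1-h}/h).
$$
Letting $a\to0$ and then $h\to0$ completes the proof. \qed

\medskip
In particular, for types tending to a strictly positive distribution, the loss
(\ref{E:Donald}) stays bounded exactly when the graph is connected. Each further
component adds $\frac12\log n$.

\end{document}
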